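\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1} :\par\nopagebreak\medskip}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}: }
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \ STEP #1: }
\newcommand{\pf}{\smallskip\noindent{\it Proof}: }
\newcommand{\fin}{\hfill Q.E.D.\par\medskip}
\newcommand{\B}{{\cal B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\title{PERFECT COVERS OF \\ LINEAR MULTIDIMENSIONAL SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\sect{ABSTRACT}

Every polynomial ideal of codimension $r$ contains one of Macaulay's ideals {\it of the principal class} with the same codimension. Hence, for constant coefficients, every $r$-pure differential module is a quotient of a {\it perfect} (Cohen-Macaulay) module of codimension $r$, and the existence of relative parametrizations follows by duality. We find the exact range of this covering property for variable coefficients. It holds over all differential fields of characteristic zero with $n$ derivations if and only if $r\leq 1$ or $r\geq n-1$. For every other $r$ we construct an $r$-pure system with entire transcendental coefficients which receives no nonzero morphism from a perfect module of codimension $r$, even after an arbitrary extension of the differential field. Dually, we obtain a conservation law of a perfect system which stays nontrivial in every larger module of the same codimension.

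The {\it first idea} is to take the Darboux transform of a binomial system by a generic solution.

The {\it second idea} is to filter the operators in such a way that the characteristic variety of {\it any} candidate cover becomes a finite union of torus orbits.

The {\it third idea} is to show that such orbits, translated against each other, meet in codimension at least two. After microlocalization, this prevents the cover from varying with the generic solution.

We do not decide whether every pure module {\it embeds} into a perfect one, nor whether covers always exist for rational coefficients.

\sect{KEY WORDS}

\noindent
Pure module, perfect module, principal class, relative parametrization, extension module, characteristic variety, K\"ahler differentials, microlocalization, conservation law.

\sect{1) INTRODUCTION}

Let $K$ be a differential field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$ and let $D=K[d_1,\dots,d_n]$ be its ring of differential operators. A linear system over $K$ defines a finitely generated left $D$-module $M$. All modules are finitely generated, except for the module of differentials and the completions introduced below. We denote by $cd(M)$ the codimension of the characteristic variety, so that the solutions depend on functions of $n-cd(M)$ variables, and we set $ext^i(M)=ext^i_D(M,D)$.

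A nonzero module is $r$-{\it pure} if all its nonzero submodules have codimension $r$. It is {\it perfect of codimension} $r$ if $ext^i(M)=0$ for $i\neq r$, or equivalently if its codimension and its projective dimension are both equal to $r$. Free modules, determined square systems and systems of $r$ commuting evolution equations are perfect. There are two ways of comparing an $r$-pure module $N$ with a perfect module of codimension $r$:

\smallskip
\noindent $\bullet$ A {\it relative parametrization} is a monomorphism $N\rightarrow L$ into such a module. It expresses the solutions by potentials which satisfy a perfect system.

\noindent $\bullet$ A {\it perfect cover} is an epimorphism $P\rightarrow N$ from such a module. It presents the system as a perfect system with some further equations.
\smallskip

The first notion is due to Pommaret [13], who asked whether it always exists. He proposed a construction based on the relative localization of Macaulay [10], worked out mainly for constant coefficients (see also [12], [14]). What is known over an arbitrary $K$ from the general theory is an embedding into a module of projective dimension at most $r$, which need not be pure ([4], [9], [13, Theorem 4.1 and Example 4.4]).

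For constant coefficients, the second notion is the basic one. The annihilator of $N$ contains an ideal of the principal class, which gives a perfect cover, and dualizing a perfect cover of $ext^r(N)$ gives a relative parametrization of $N$ (section 4). With variable coefficients there is no annihilator to work with. However, the dualizing step remains valid and perfect covers still exist for $r=0$ and $r=1$. Extending Macaulay's method to variable coefficients thus leads to the following question.

\st{PROBLEM} Does every $r$-pure differential module have a perfect cover, at least after an extension of $K$ ?

\medskip
We answer it for all $n$ and $r$. Assume $2\leq r\leq n-2$ and set
\[ s=n-r,\qquad \alpha=(2,3,\dots,s+1)\in\N^s,\qquad \beta=(2,\dots,2)\in\N^s . \]
Write $d^{\mu}=d_1^{\mu_1}d_2^{\mu_2}\cdots$ and consider the commuting operators
\begin{equation}
\Phi_1=d_{s+1}-d^{\alpha},\qquad \Phi_2=d_{s+2}-d^{\beta},\qquad \Phi_j=d_{s+j}\quad (3\leq j\leq r).
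\end{equation}
From now on $M=D/\sum D\Phi_j$ is the module of the system $\Phi_jy=0$. It has the $K$-basis $d^{\mu}y$, $\mu\in\N^s$. A solution $u\in K$ is called {\it generic} if its derivatives $\partial^{\mu}u$, $\mu\in\N^s$, are algebraically independent over $\Q$. Generic entire solutions exist (Proposition 2.3), and a generic solution remains generic in every extension of $K$. A solution $u$ defines a morphism $M\rightarrow K:y\mapsto u$, whose kernel we call $N_u$.

\st{EXAMPLE 1.1} For $n=4$ and $r=2$ the system is $y_3=y_{11222}$, $y_4=y_{1122}$, and $N_u$ is the module of the system satisfied by the gradient of $y/u$.

\st{THEOREM 1.2} {\it Let $2\leq r\leq n-2$ and let $K$ be any differential field containing a generic solution $u$ of (1). Then $N_u$ is $r$-pure and $hom_D(P,N_u)=0$ for every perfect module $P$ of codimension $r$. More generally, this holds for $P=ext^r(Q)$ whenever $Q$ is a right module with $cd(Q)\geq r$.}

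\medskip
No condition is put on the order of $P$, on its number of unknowns or on its characteristic variety. The field $K$ may be the field of all meromorphic functions on a domain of $\C^n$, or a differentially closed field containing it.

\st{COROLLARY 1.3} {\it Let $0\leq r\leq n$. Perfect covers exist for all $r$-pure modules over all differential fields of characteristic zero with $n$ derivations if and only if $r\leq 1$ or $r\geq n-1$.}

\medskip
The dual statement concerns potentials. For a module $L$, the space $ext^s_D(K,L)$ consists of the closed $s$-forms with coefficients in $L$, modulo exact forms. These are the linear conservation laws of degree $s$ of the corresponding system.

\st{THEOREM 1.4} {\it Under the assumptions of Theorem 1.2, let $M'$ be the perfect module of the adjoint system $ad(\Phi_j)z=0$. The solution $u$ determines a class $\omega\in ext^s_D(K,M')$ whose image in $ext^s_D(K,L)$ is nonzero for every monomorphism $M'\rightarrow L$ with $cd(L)\geq r$.}

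\medskip
Thus, whatever linear gauge conditions and auxiliary unknowns are used, a potential for $\omega$ either imposes new equations on $z$ or depends on functions of more than $s$ variables. It also follows that the analogue of Beilinson's theorem on holonomic modules [2] is false for the modules of codimension $\geq r$ over such a field $K$ (Corollary 5.3).

These results do not settle Pommaret's embedding problem. Indeed, $N_u$ has the relative parametrization $N_u\subset M$. They show that the covering property which solves that problem for constant coefficients is false in general.

Several ingredients come from earlier work. Differentiating a system with respect to its coefficients is the Kodaira-Spencer construction, and we use it through Johnson's differential module of K\"ahler differentials [7]. We also use algebraic microlocalization ([1], [6]) and Gr\"obner degenerations [15]. The intersection condition of Theorem 2.5 is close to the resonance conditions of Zakharov and Schulman [17], and its proof uses linear relations between exponents as in the Horn-Kapranov uniformization [8]. The nearest analogue of Theorem 1.2 known to us is Voisin's example of a coherent sheaf on a complex torus with no locally free resolution [16]. Generic solutions of constant coefficient systems were recently used by Beloshapka [3] for a different non-representability question.

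Section 2 describes the system (1) and proves the intersection theorem. Section 3 collects the module theory that we need. Section 4 treats the cases where covers exist and explains their link with parametrizations. Section 5 proves the main results in five steps.

\sect{2) TOOLS FROM SYSTEM THEORY}

We keep the assumption $2\leq r\leq n-2$ and set $J=\{1,\dots,s+2\}$.

\st{DEFINITION 2.1} Let $a_1,\dots,a_s$ be the standard basis of $\Z^s$ and set $a_{s+1}=\alpha$, $a_{s+2}=\beta$. The {\it multidegree} of $d_j$ in $\Z^s\times\Z^{r-2}$ is $(a_j,0)$ for $j\in J$, while $d_{s+3},\dots,d_n$ have for multidegrees the standard basis of $\Z^{r-2}$. The corresponding torus $T$, of dimension $n-2$, acts on affine $n$-space by multiplying the coordinates by
\[ (t_1,\dots,t_s,\ t^{\alpha},\ t^{\beta},\ t_{s+3},\dots,t_n). \]
Each $\Phi_j$ is homogeneous for the multidegree.

\st{LEMMA 2.2} {\it Let $F$ be a field containing $\Q$. The solutions $\lambda\in F^{J}$ of $\sum\lambda_ja_j=0$, called {\rm relations}, are given by
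\[ \lambda_i=\alpha_ip+\beta_iq\quad(i\leq s),\qquad \lambda_{s+1}=-p,\qquad\lambda_{s+2}=-q\qquad(p,q\in F). \]
Any $s$ of the vectors $a_j$ are linearly independent. If $v$ is a valuation of $F$ trivial on $\Q$ and $\lambda$ is a nonzero relation, then $v(\lambda_j)$ equals $v(\lambda)=\min_lv(\lambda_l)$ for all $j$ with at most one exception.}

\pf The formula is clear. As the ratios $\alpha_i/\beta_i$ are distinct and nonzero, any two of these $s+2$ linear forms in $(p,q)$ are independent. Hence every $\lambda_l$ is a rational combination of any two entries of $\lambda$. So a nonzero relation cannot have two zero entries, nor two entries of valuation $>v(\lambda)$. \fin

\st{PROPOSITION 2.3} {\it The system (1) has a generic solution which is an entire function on $\C^n$.}

\pf Choose complex numbers $c_{\mu}$, $\mu\in\N^s$, algebraically independent over $\Q$ and with $|c_{\mu}|\leq 1$. Set
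\[ u=\sum_{\nu\in\N^{J}}c_{\nu_1a_1+\dots+\nu_{s+2}a_{s+2}}\,\frac{x^{\nu}}{\nu!}. \]
This series is entire and solves (1). As $\partial^{\mu}u(0)=c_{\mu}$ for $\mu\in\N^s$, the solution is generic. \fin

\st{REMARK 2.4} The equations of $N_u$ are explicit. For a solution $u\neq0$, the operator $\Phi_j\circ u$ kills the function $1$. It can therefore be written $\sum_iU_{ji}d_i$, where the coefficients of $U_{ji}$ are integer combinations of derivatives of $u$. Taking $y/u$ as generator of $M$, we get $N_u=(\sum Dd_i)/(\sum D(\Phi_j\circ u))$. Hence $N_u$ is generated by the $\eta_i=d_i(y/u)$, with the equations
\[ d_i\eta_l-d_l\eta_i=0,\qquad \sum_iU_{ji}\eta_i=0\quad(1\leq j\leq r). \]
Their coefficients are entire when $u$ is entire.

\medskip
The next theorem is the reason for our choice of $\alpha$ and $\beta$.

\st{THEOREM 2.5} {\it Let $k$ be an algebraically closed field of characteristic zero. Let $W,W'\subset k^n$ be closed $T$-stable subsets of dimension $\leq s$, and let $\zeta\in k^n$ with $\zeta_j\neq0$ for all $j\in J$. Then $dim(W\cap(W'+\zeta))\leq s-2$.}

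\pf We divide the proof into three parts.

\smallskip
{\it Reduction to two orbits.} Call {\it support} of a point the set $I$ of indices of its nonzero coordinates. By Lemma 2.2, the orbit of the point has dimension $\min(s,|I\cap J|)+|I\setminus J|$. If $|I|\leq s$, the orbit is the set of all points with support $I$. If $|I|>s$ and the point is in $W$, then $I\subset J$ and the orbit has dimension $s$, so it is dense in a component of $W$. Thus $W$ and $W'$ are finite unions of orbits, and it suffices to study $O\cap(O'+\zeta)$ for two of these orbits, with supports $I$ and $I'$.

If this intersection is not empty, then $I\cup I'\supset J$ and the coordinates with index outside $I\cap I'$ are constant on it. When $|I|\leq s$ and $|I'|\leq s$, we get $|I\cap I'|\leq 2s-(s+2)=s-2$, as required. Otherwise $I\cap I'\subset J$, and the projection to $k^J$ is injective on the intersection. We may therefore assume that $O$ and $O'$ are orbits of $(k^*)^s$ in $k^J$. Rescaling the coordinates permutes these orbits, so we may also assume $\zeta=(1,\dots,1)$.

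\smallskip
{\it Two relations.} Suppose that $O\cap(O'+\zeta)$ contains an irreducible variety $\Gamma$ of dimension $s-1\geq1$. Let $x_j$ be the coordinate functions on $\Gamma$ and set $x'_j=x_j-1$. In a finite extension $F$ of $k(\Gamma)$ we can write
\begin{equation}
x_j=c_j\,t^{a_j},\qquad x'_j=c'_j\,{t'}^{\,a_j},\qquad c_j,c'_j\in k,\quad t,t'\in(F^*)^s .
\end{equation}
For each $k$-derivation $\theta$ of $F$, the vector $(\theta x_j)=(\theta x'_j)$ lies in both subspaces
\[ \{(x_j\langle\tau,a_j\rangle)_{j\in J}\mid\tau\in F^s\},\qquad \{(x'_j\langle\tau,a_j\rangle)_{j\in J}\mid\tau\in F^s\} \]
of $F^J$. These vectors form a space of dimension $s-1$, so the sum of the two subspaces has dimension at most $s+1$. Hence there is $0\neq\lambda\in F^J$ with
\[ \sum\lambda_jx_ja_j=0,\qquad\sum\lambda_jx'_ja_j=0. \]
Thus $\rho=(\lambda_jx_j)$ is a relation and, by subtraction, so is $\lambda$.

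\smallskip
{\it A pole.} Some $x_j$ is not constant, so there is a discrete valuation $v$ of $F$, trivial on $k$, at which some $x_j$ has a pole. Set $\kappa=v(\rho)-v(\lambda)$, with $\kappa=\infty$ if $\rho=0$. If $v(\lambda_j)=v(\lambda)$, then $v(x_j)\geq\kappa$. If $\rho\neq0$ and $v(\rho_j)=v(\rho)$, then $v(x_j)\leq\kappa$. Lemma 2.2 now gives:
\begin{equation}
\mbox{at most one $j$ has $v(x_j)<\kappa$, and at most one $j$ has $v(x_j)>\kappa$.}
\end{equation}
In particular $v(x_j)=\kappa$ for at least $s$ indices, and the corresponding $a_j$ span $\Q^s$. Let $\nu,\nu'\in\Z^s$ be the vectors of valuations of $t$ and $t'$.

If $\kappa=0$, then (2) for these indices gives $\nu=0$. If $\kappa>0$, then $v(x'_j)=0$ for these indices, and (2) gives $\nu'=0$. In both cases no $x_j$ has a pole, contrary to the choice of $v$. Therefore $\kappa<0$. Then $v(x'_j)=v(x_j)$ for these indices, so $\nu=\nu'\neq0$.

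For every $j\in J$, at least one of $x_j,x'_j$ is nonzero, and each nonzero one has valuation $\langle\nu,a_j\rangle$. As $x_j-x'_j=1$, we obtain
\[ \langle\nu,a_j\rangle=\min(v(x_j),v(x'_j))=\min(v(x_j),0). \]
So all $\nu_i$ are $\leq0$ and one of them is negative. All entries of $\alpha$ and $\beta$ are at least $2$, hence
\[ \max(v(x_{s+1}),v(x_{s+2}))\leq 2\min_l\nu_l<\nu_i\leq v(x_i)\qquad(1\leq i\leq s). \]
By (3), the left member is at least $\kappa$. Then $v(x_i)>\kappa$ for $s\geq2$ indices, which contradicts (3). \fin

\sect{3) TOOLS FROM MODULE THEORY}

The ring $D$ is a noetherian domain of global dimension at most $n$. The formal adjoint $ad$ is an anti-automorphism of $D$, so every statement on left modules has a counterpart for right modules. We use the following known results ([4, Appendices III and IV], [9], [11]; they are listed in [13, section 3]).

\st{THEOREM 3.1} {\it Let $E$ be a nonzero module of codimension $c$.

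(i) The least $i$ with $ext^i(E)\neq0$ is $c$, and $cd(ext^i(E))\geq i$ for all $i$.

(ii) $E$ is pure if and only if the canonical morphism $E\rightarrow ext^c(ext^c(E))$ is injective, and if and only if $ext^i(ext^i(E))=0$ for all $i\neq c$.

(iii) If $E$ is perfect, then $ext^c(E)$ is perfect of codimension $c$ and $E\simeq ext^c(ext^c(E))$. In particular $E$ is pure.}

\medskip
Positive integer weights $w_1,\dots,w_n$ on $d_1,\dots,d_n$, with weight $0$ on $K$, define a filtration of $D$ with graded ring $S=K[\chi_1,\dots,\chi_n]$. For a good filtration of a module $E$, the dimension of the support of $gr(E)$ is the degree of growth of $dim_KE_q$. It does not depend on the weights and equals $n-cd(E)$. A finite graded free resolution of $gr(E)$ lifts to a {\it strict} resolution of $E$, that is, a resolution $F_{\bullet}$ by filtered free modules such that $gr(F_{\bullet})$ resolves $gr(E)$.

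\st{DEFINITION 3.2} The weights are {\it admissible} if $w_i=\langle\gamma,\deg d_i\rangle$ for some vector $\gamma\in\Z^{n-2}$ with positive entries, where $\deg$ is the multidegree.

\st{EXAMPLE 3.3} For admissible weights, the symbols of the $\Phi_j$ are the $\Phi_j(\chi)$. They form a regular sequence and $gr(M)\simeq K[\chi_1,\dots,\chi_s]$. The Koszul complexes of the $\Phi_j$ are therefore strict resolutions of $M$ and of the right module $Q_0=D/\sum\Phi_jD$, and they are dual to each other. Hence $M$ is perfect of codimension $r$, with $ext^r(M)\simeq Q_0$ and $ext^r(Q_0)\simeq M$.

\medskip
The following lemma is a standard property of Gr\"obner degenerations (compare [15]).

\st{LEMMA 3.4} {\it Given finitely many left or right modules, there are admissible weights and good filtrations for which the supports of all the graded modules are $T$-stable.}

\pf Write one of the modules as $D^m/I$, with the quotient filtration, and give the basis vectors $e_l$ multidegree $0$. For a real vector $\gamma$ with positive entries, order the monomials $d^{\mu}e_l$ first by $\langle\gamma,\deg d^{\mu}\rangle$ and then by a fixed monomial order. Choose $\gamma$ with entries linearly independent over $\Q$, and take a Gr\"obner basis $(g_i)$ of $I$. The terms of highest weight of $g_i$ all have the same multidegree.

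For every rational $\gamma'$ close enough to $\gamma$, the same terms have the highest weight, so the $g_i$ keep their leading monomials. The leading monomials of $I$ for $\gamma'$ thus include those for $\gamma$. For either order, the remaining monomials form a $K$-basis of $D^m/I$, so the two sets are equal. Hence $(g_i)$ is also a Gr\"obner basis for $\gamma'$. By the division algorithm, the symbols of the $g_i$ generate $gr(I)$. It follows that $gr(D^m/I)$ is multigraded and its support is $T$-stable. One $\gamma'$ works for all the given modules, and we replace it by an integral multiple. \fin

By a {\it complete} filtration we mean an increasing filtration indexed by $\Z$ which is exhaustive, separated and complete.

\st{LEMMA 3.5} {\it Let $X$ be a complex whose terms have complete filtrations preserved by the differential. If $H^i(gr(X))=0$, then $H^i(X)=0$.}

\pf A cocycle of order $\leq q$ is congruent, modulo elements of order $\leq q-1$, to the coboundary of an element of order $\leq q$. Repeating this with the remainder gives a convergent series whose coboundary is the given cocycle. \fin

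Let $S'$ be the localization of $S$ at the product $\chi_1\cdots\chi_{s+2}$. The next theorem is the algebraic microlocalization of [1] and [6], applied to the multiplicative set generated by $d_1,\dots,d_{s+2}$.

\st{THEOREM 3.6} {\it For fixed weights, there is an exact functor $E\mapsto\widehat{E}$ from finitely generated left $D$-modules to left $D$-modules, with a natural morphism $E\rightarrow\widehat{E}$. A good filtration of $E$ induces a complete filtration of $\widehat{E}$, compatible with that of $D$, such that $gr(\widehat{E})=S'\otimes_Sgr(E)$. The morphism $E\rightarrow\widehat{E}$ is filtered and induces the localization map on the graded modules.}

\medskip
Finally, let $\delta:K\rightarrow\Omega$ be the universal derivation of $K$ over $\Q$. By [7], $\Omega$ is a left $D$-module with $d_i(\delta f)=\delta(\partial_if)$. In characteristic zero, elements which are algebraically independent over $\Q$ have differentials which are linearly independent over $K$.

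\st{LEMMA 3.7} {\it Let $u$ be a generic solution of (1) and let $E\subset\Omega$ be a finitely generated submodule containing $\delta u$. For admissible weights, the morphism $M\rightarrow\widehat{E}:y\mapsto\delta u$ is injective.}

\pf We have $\Phi_j\delta u=\delta(\Phi_j(u))=0$. The resulting morphism $M\rightarrow E$ sends the basis $d^{\mu}y$ to the independent elements $\delta(\partial^{\mu}u)$, so it is injective. By exactness, $\widehat{M}\rightarrow\widehat{E}$ is injective. The graded module $gr(M)$ is a domain in which $\chi_1\cdots\chi_{s+2}\neq0$. It thus embeds into $gr(\widehat{M})$, and $M\rightarrow\widehat{M}$ is injective too. \fin

\sect{4) MOTIVATION}

The two propositions of this section are elementary and hold for any $0\leq r\leq n$. They give the positive half of Corollary 1.3 and the link with [13].

\st{PROPOSITION 4.1} {\it An $r$-pure module $N$ has a perfect cover if $K$ is a field of constants, or if $r\in\{0,1,n-1,n\}$.}

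\pf If $K$ is a field of constants, then $D$ is a polynomial ring and the annihilator of $N$ contains a regular sequence $f_1,\dots,f_r$. Hence $N$ is a quotient of a sum of copies of $D/(f_1,\dots,f_r)$.

For $r=0$ we take a free module. For $r=1$, each generator of $N$ is killed by an operator $U$ of positive order, and $D/DU$ is perfect of codimension $1$. For $r=n$, the module $N$ is itself perfect. The same is true for $r=n-1$. Indeed, a nonzero $ext^n(N)$ would have codimension $n$ and would give $ext^n(ext^n(N))\neq0$, contrary to Theorem 3.1(ii). \fin

\st{PROPOSITION 4.2} {\it Let $N$ be $r$-pure. If the right module $ext^r(N)$ is a quotient of a perfect module of codimension $r$, then $N$ has a relative parametrization.}

\pf Let $P\rightarrow ext^r(N)$ be the epimorphism and let $Z$ be its kernel. As $cd(Z)\geq r$, we have $ext^{r-1}(Z)=0$. The long exact sequence and Theorem 3.1 give $N\subset ext^r(ext^r(N))\subset ext^r(P)$, and the last module is perfect. \fin

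The next two examples show where the construction of $N_u$ gives no obstruction.

\st{EXAMPLE 4.3} Apply the same construction to the heat equation $y_2=y_{11}$ and a solution $u\neq0$. The kernel is generated by $z=y_1-(u_1/u)y$, which satisfies $z_2=z_{11}+2\partial_1(u_1/u)z$. This is the classical Darboux transformation, and the kernel is itself perfect.

\st{EXAMPLE 4.4} In Example 1.1 take $u=1$. Then $N_u=Dy_1+Dy_2$, and $(d_1,d_2)$ defines a perfect cover $M\oplus M\rightarrow N_u$. More generally, suppose that $u$ is killed by an operator $U$ with constant coefficients such that $Uy\neq0$ in $M$. Then $y\mapsto Uy$ is a nonzero morphism $M\rightarrow N_u$. Some genericity assumption is therefore needed in Theorem 1.2.

\st{REMARK 4.5} The following heuristic picture guides the proof but is not used in it. Perturb the coefficients of a perfect system with characteristic variety $W$ by terms of frequency $\zeta$. The perturbation can be nontrivial only if $W$ and $W+\zeta$ meet in codimension at most one in $W$. This is the normal situation for hypersurfaces, which explains the case $r=1$. Now $N_u$ varies with $u$ at every frequency $\zeta$ satisfying $\Phi_j(\zeta)=0$. By Theorem 2.5, a perfect system of codimension $r$ cannot follow these variations.

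\sect{5) VARIATION OF THE COEFFICIENTS}

We now assume the hypotheses of Theorem 1.2. The module $N_u$ is a nonzero submodule of the perfect module $M$, so it is $r$-pure. By Theorem 3.1(iii), it suffices to treat $P=ext^r(Q)$ with $cd(Q)\geq r$. We then have $cd(P)\geq r$. Let $\phi:P\rightarrow N_u$ be a morphism. We shall prove that $\phi=0$.

\step{1} {\it Choice of the data.} Take the beginning of a free resolution
\[ D^{m_2}\stackrel{A_2}{\longrightarrow}D^{m_1}\stackrel{A_1}{\longrightarrow}D^{m_0}\longrightarrow P\longrightarrow0, \]
where the matrices act on the right of row vectors. The images of the generators of $P$ under $\phi$ are the entries of $\Psi y$, for some column $\Psi$ of operators. If $\Phi$ is the column of the $\Phi_j$, there is a matrix of operators $Z$ such that
\begin{equation}
A_2A_1=0,\qquad A_1\Psi=Z\Phi,\qquad\Psi(u)=0 .
\end{equation}
Let $K_0\subset K$ be the differential field generated over $\Q$ by $u$ and the coefficients of $A_1,A_2,\Psi,Z$. Let $E\subset\Omega$ be the $D$-submodule generated by the differentials of these finitely many elements. Then $\delta(K_0)\subset E$.

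By Lemma 3.4, we fix admissible weights and good filtrations for which $gr(P)$, $gr(Q)$ and $gr(Q_0)$ have $T$-stable supports. These supports have dimension at most $s$. We also fix a good filtration of $E$ and set $G=gr(\widehat{E})$. This is a finitely generated module over a copy of $S'$, whose variables we call $\zeta_1,\dots,\zeta_n$.

\step{2} {\it Operators with coefficients in $\widehat{E}$.} The space $\widehat{E}\otimes_KD$ is a $D$-bimodule. The right action is multiplication in the second factor. The left action is given by the structure of $K$-vector space and by the Leibniz rule
\[ d_i(e\otimes U)=(d_ie)\otimes U+e\otimes d_iU . \]
Let $\B$ be its completion for the tensor product filtration. An element of $\B$ is a series
\[ b=\sum_{\mu\in\N^n}b_{\mu}d^{\mu},\qquad b_{\mu}\in\widehat{E},\qquad ord(b_{\mu})+\langle w,\mu\rangle\longrightarrow-\infty, \]
and its order is the maximum of the numbers $ord(b_{\mu})+\langle w,\mu\rangle$. Both actions are filtered and extend to $\B$. We have $gr(\B)=G[\chi]=G\otimes_KK[\chi]$. On this graded module, $d_i$ acts by $\zeta_i+\chi_i$ on the left and by $\chi_i$ on the right.

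For $f\in K$, the series $b[f]=\sum(\partial^{\mu}f)\,b_{\mu}$ converges in $\widehat{E}$ and has order at most $ord(b)$. The identity
\begin{equation}
(bU)[f]=b[U(f)]\qquad(U\in D)
\end{equation}
is clear for finite sums $b$ and extends to $\B$ by continuity.

For $U=\sum c_{\mu}d^{\mu}\in K_0[d]$, set $\delta U=\sum(\delta c_{\mu})d^{\mu}\in\B$. For $U,V\in K_0[d]$ and $f\in K_0$, we have
\begin{equation}
\delta(UV)=(\delta U)V+U(\delta V),\qquad\delta(U(f))=(\delta U)[f]+U\,\delta f .
\end{equation}
It suffices to check the first formula for $U\in K_0$ and for $U=d_i$. Both formulas then follow from the Leibniz rule and from $\delta\partial_i=d_i\delta$.

\st{LEMMA 5.1} {\it $\B$ is flat as a right $D$-module.}

\pf Let $F_{\bullet}$ be a strict resolution of a finitely generated left module. The complex $gr(\B\otimes_DF_{\bullet})=G\otimes_Kgr(F_{\bullet})$ is exact in positive homological degrees. By Lemma 3.5, the same holds for $\B\otimes_DF_{\bullet}$. \fin

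\step{3} {\it Rigidity.} The following proposition is the rigorous form of Remark 4.5.

\st{PROPOSITION 5.2} {\it $ext^1_D(P,\B\otimes_DP)=0$ and $hom_D(P,\B\otimes_DM)=0$.}

\pf Let $Q'$ be either $Q$ or $Q_0$, so that $ext^r(Q')$ is $P$ or $M$. We prove that
\begin{equation}
ext^i_D(P,\B\otimes_Dext^r(Q'))=0\qquad(i=0,1).
\end{equation}
Take finite strict resolutions $F_{\bullet}$ of $P$ and $F'_{\bullet}$ of $Q'$. Set $C=hom_D(F'_{\bullet},D)$, and let $X$ be the total complex of $hom_D(F_{\bullet},\B\otimes_DC)$. Each term of $X$ is a finite sum of copies of $\B$ with shifted filtrations. The differential is made of left multiplications by the matrices of $F_{\bullet}$ and right multiplications by the matrices of $F'_{\bullet}$.

Set $\xi=\zeta+\chi$ and $R=K[\zeta,\chi]=K[\xi,\chi]$. View $gr(P)$ as a module over $K[\xi]$ and $gr(Q')$ as a module over $K[\chi]$. Then $gr(F_{\bullet})\otimes_Kgr(F'_{\bullet})$ is a free resolution of the $R$-module $H=gr(P)\otimes_Kgr(Q')$. By the description of $gr(\B)$ in Step 2, we get
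\[ H^i(gr(X))=ext^i_R(H,G[\chi])=ext^i_{R'}(H',G[\chi]), \]
where $R'$ and $H'$ are the localizations of $R$ and $H$ at $\zeta_1\cdots\zeta_{s+2}$. The module $G[\chi]$ is finitely generated over $R'$.

Let $\mathfrak{q}$ be a prime of $R'$ in the support of $H'$. Let $\mathfrak{p}$ be its contraction to the ring of the variables $\zeta$, and let $k(\mathfrak{p})$ be the residue field. The prime $\mathfrak{q}$ defines a point of the affine $n$-space over $k(\mathfrak{p})$ with coordinates $\chi$. This point lies in the closed set
\[ \{\chi\mid\chi\in supp(gr(Q')),\ \chi+\zeta\in supp(gr(P))\}. \]
Theorem 2.5, applied over an algebraic closure of $k(\mathfrak{p})$, shows that this set has dimension at most $s-2$. The local ring of the affine space at our point is therefore regular of dimension at least $n-(s-2)=r+2$. The depth formula for flat extensions [5, Proposition 1.2.16] gives
\[ depth(G[\chi]_{\mathfrak{q}})\geq depth(G_{\mathfrak{p}})+r+2\geq r+2, \]
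the zero module having infinite depth. As this holds for all $\mathfrak{q}$ in the support of $H'$, we obtain $ext^i_{R'}(H',G[\chi])=0$ for $i\leq r+1$ by [5, Proposition 1.2.10]. Lemma 3.5 now gives $H^i(X)=0$ for $i\leq r+1$.

By Lemma 5.1, the cohomology of $\B\otimes_DC$ in degree $j$ is $\B\otimes_Dext^j(Q')$. It vanishes for $j<r$. Hence the spectral sequence
\[ E_2^{i,j}=ext^i_D(P,\B\otimes_Dext^j(Q'))\ \Longrightarrow\ H^{i+j}(X) \]
has no nonzero row below $j=r$. It gives $E_2^{0,r}\simeq H^r(X)$ and $E_2^{1,r}\subset H^{r+1}(X)$, which proves (7). \fin

\step{4} {\it Proof of Theorem 1.2.} We differentiate the three identities (4) in turn, using (6).

The first gives $A_2(\delta A_1)=-(\delta A_2)A_1$. Since $\B\otimes_DP=\B^{m_0}/\B^{m_1}A_1$, the rows of $\delta A_1$ define a cocycle representing an element of $ext^1_D(P,\B\otimes_DP)$. By Proposition 5.2 it is a coboundary. So there are matrices $\Theta,\Theta'$ with entries in $\B$ such that
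\[ \delta A_1=A_1\Theta-\Theta'A_1 . \]

The second identity gives $(\delta A_1)\Psi+A_1(\delta\Psi)=(\delta Z)\Phi$, because $\delta\Phi=0$. Substituting the value of $\delta A_1$, we get
\[ A_1(\Theta\Psi+\delta\Psi)=(\Theta'Z+\delta Z)\Phi . \]
The column $\Theta\Psi+\delta\Psi$ thus defines a morphism from $P$ to $\B\otimes_DM=\B/\sum\B\Phi_j$. By Proposition 5.2 this morphism is zero. Hence
\[ \Theta\Psi+\delta\Psi=Y\Phi \]
for some matrix $Y$ with entries in $\B$. We evaluate this equality on $u$ by means of (5). As $\Psi(u)=0$ and $\Phi(u)=0$, we obtain $(\delta\Psi)[u]=0$.

The third identity now gives, in $\widehat{E}$,
\[ 0=\delta(\Psi(u))=(\delta\Psi)[u]+\Psi\,\delta u=\Psi\,\delta u . \]
By Lemma 3.7, it follows that $\Psi y=0$ in $M$. Therefore $\phi=0$. \fin

Corollary 1.3 follows from Theorem 1.2 and Propositions 2.3 and 4.1.

\step{5} {\it Proof of Theorem 1.4.} The functor $\mathbb{D}=Rhom_D(\bullet,D)$ is an anti-equivalence between the bounded derived categories of finitely generated left and right modules. The Koszul resolutions give $\mathbb{D}M=Q_0[-r]$ and $\mathbb{D}K=K'[-n]$, where $K'=D/\sum d_iD$. The morphism $M\rightarrow K$ defined by $u$ is therefore dual to a class $\omega\in ext^s_D(K',Q_0)$. The adjoint $ad$ turns $K'$ into $K$ and $Q_0$ into $M'$, so we may work with right modules.

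Let $Q_0\subset L$ with $cd(L)\geq r$, and suppose that $\omega$ vanishes in $ext^s_D(K',L)$. By duality, the composition $\mathbb{D}L\rightarrow M[-r]\rightarrow K[-r]$ is zero. Taking cohomology in degree $r$, we see that the morphism $ext^r(L)\rightarrow ext^r(Q_0)=M$ has its image in $N_u$. By Theorem 1.2 it is zero. The exact sequence
\[ ext^r(L)\longrightarrow M\longrightarrow ext^{r+1}(L/Q_0) \]
then embeds $M$ into a module of codimension at least $r+1$. This contradicts $cd(M)=r$. \fin

\st{COROLLARY 5.3} {\it Under the assumptions of Theorem 1.2, the class $\omega$ is not represented by any exact sequence
\[ 0\longrightarrow M'\longrightarrow L_1\longrightarrow\dots\longrightarrow L_s\longrightarrow K\longrightarrow0 \]
of modules of codimension $\geq r$. Hence the natural functor from the bounded derived category of the modules of codimension $\geq r$ to the derived category of $D$-modules is not full.}

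\pf The class of such a sequence vanishes in $ext^s_D(K,L_1)$, contrary to Theorem 1.4. The morphisms $K\rightarrow M'[s]$ in the first derived category are exactly the Yoneda classes of such sequences. \fin

When $K$ is a field of constants, every class of positive degree with values in a module vanishes in a larger module with the same support, since injective hulls over a polynomial ring do not enlarge supports. Theorem 1.4 and Corollary 5.3 thus have no commutative counterpart.

\st{COROLLARY 5.4} {\it Let ${\cal D}$ be the ring of germs of holomorphic differential operators at the origin of $\C^n$, and let $2\leq r\leq n-2$. The module ${\cal D}/\sum{\cal D}\Phi_j$ has a nonzero submodule which receives no nonzero morphism from any finitely generated module ${\cal P}$ with $ext^i_{\cal D}({\cal P},{\cal D})=0$ for $i\neq r$.}

\pf Let ${\cal O}$ be the ring of germs of holomorphic functions, $K$ its field of fractions and $u$ the solution of Proposition 2.3. Take the kernel of the morphism ${\cal D}/\sum{\cal D}\Phi_j\rightarrow{\cal O}$ defined by $u$. It has no ${\cal O}$-torsion and its localization is $N_u$. Localization commutes with the extension modules, so $K\otimes_{\cal O}{\cal P}$ is zero or perfect of codimension $r$. Theorem 1.2 then applies. \fin

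\sect{6) CONCLUSION}

With constant coefficients, every pure system is obtained from a perfect system of the same codimension by adding equations. Over differential fields of characteristic zero, this remains true in general only in the codimensions $0,1,n-1,n$. In all other codimensions it fails for the Darboux transform of a binomial system by a generic solution, and no extension of the coefficient field restores it. Dually, there are conservation laws for which no potential can be introduced without constraining the system or increasing the number of variables in its arbitrary functions.

Two questions remain open. The first is the existence of perfect covers over $\C(x_1,\dots,x_n)$, since our generic solutions generate fields of infinite transcendence degree. The second is the existence of relative parametrizations over an arbitrary $K$. By Proposition 4.2, it would suffice to cover the modules of the form $ext^r(N)$, and Theorem 1.2 shows that $N_u$ is not of that form. A proof by covers would therefore have to use a property of extension modules which is stronger than purity.

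\sect{7) BIBLIOGRAPHY}

\noindent
[1] M.J. ASENSIO, M. VAN DEN BERGH, F. VAN OYSTAEYEN: A New Algebraic Approach to Microlocalization of Filtered Rings, Trans. Amer. Math. Soc., 316, 1989, 537-553.

\noindent
[2] A.A. BEILINSON: On the Derived Category of Perverse Sheaves, in: K-Theory, Arithmetic and Geometry, Lecture Notes in Math. 1289, Springer, 1987, 27-41.

\noindent
[3] V.K. BELOSHAPKA: Analytic Complexity of Solutions of Linear PDE Systems with Constant Coefficients, arXiv:2611.41439, 2026.

\noindent
[4] J.-E. BJ\"ORK: Analytic D-Modules and Applications, Kluwer, 1993.

\noindent
[5] W. BRUNS, J. HERZOG: Cohen-Macaulay Rings, revised edition, Cambridge University Press, 1998.

\noindent
[6] A. VAN DEN ESSEN: Algebraic Micro-Localization, Comm. Algebra, 14, 1986, 971-1000.

\noindent
[7] J. JOHNSON: K\"ahler Differentials and Differential Algebra, Ann. of Math., 89, 1969, 92-98.

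\noindent
[8] M.M. KAPRANOV: A Characterization of A-Discriminantal Hypersurfaces in Terms of the Logarithmic Gauss Map, Math. Ann., 290, 1991, 277-285.

\noindent
[9] M. KASHIWARA: Algebraic Study of Systems of Partial Differential Equations, M\'em. Soc. Math. France, 63, 1995.

\noindent
[10] F.S. MACAULAY: The Algebraic Theory of Modular Systems, Cambridge University Press, 1916.

\noindent
[11] J.-F. POMMARET: Partial Differential Control Theory, Kluwer, 2001.

\noindent
[12] J.-F. POMMARET: Macaulay Inverse Systems Revisited, J. Symbolic Comput., 46, 2011, 1049-1069.

\noindent
[13] J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv:1212.4590, 2012.

\noindent
[14] J.-F. POMMARET: Pure Differential Modules and a Result of Macaulay on Unmixed Polynomial Ideals, arXiv:1507.07233, 2015.

\noindent
[15] M. SAITO, B. STURMFELS, N. TAKAYAMA: Gr\"obner Deformations of Hypergeometric Differential Equations, Springer, 2000.

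\noindent
[16] C. VOISIN: A Counterexample to the Hodge Conjecture Extended to K\"ahler Varieties, Int. Math. Res. Not., 2002, no. 20, 1057-1075.

\noindent
[17] V.E. ZAKHAROV, E.I. SCHULMAN: Degenerative Dispersion Laws, Motion Invariants and Kinetic Equations, Physica D, 1, 1980, 192-202.

\end{document}
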